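\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\bm{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\hR}{\widehat{\bm{R}}}

\title{\bf How many correlations must be read to generate a high-dimensional binary vector?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary vectors with specified marginal probabilities and correlations are a basic input of simulation studies. Jiang, Song, Hou and Zhao (2021) generate them in time linear in the dimension $m$ for several structured correlation matrices, and in quadratic time for certain general non-negative matrices. We study when a quadratic cost is necessary. Suppose that the marginal probabilities, which may be unequal, are bounded away from $0$ and $1$, and that $|r_{ij}|\le a_{|i-j|}$ for a known non-increasing sequence $a$. Let $d>0$ solve $d=\sum_k\min\{1,a_k\sqrt d\}$. If $d\ge\log m$, then over matrices that are feasible with a fixed margin, the worst-case expected number of entries that must be read to generate one vector with exactly the specified means and correlations is $\Theta(md)$. The lower bound holds for all adaptive generators without preprocessing, for non-negative matrices, and even if a total relative error of $25\%$ is allowed. If the latent normal matrix of Emrich and Piedmonte has eigenvalues bounded away from zero, we give an exact generator with expected time $O(m(1+d)\log^2m)$ in a unit-cost model of real computation. For a uniform bound $\varepsilon\ge2\sqrt{\log m}/m$ on the correlations, the optimal number of reads is $\Theta(\min\{m^2,\varepsilon^2m^3\})$. For the bound $|i-j|^{-\alpha}$, it is $\Theta(m^2)$ when $0\le\alpha\le1/2$ and $\Theta(m^{3-2\alpha})$ when $1/2<\alpha<1$.
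\end{abstract}

\section{Introduction}

Correlated binary outcomes occur in genetics, longitudinal trials and credit risk, and methods for analysing them are usually assessed on simulated data. The user supplies marginal probabilities $p_1,\dots,p_m$ and a correlation matrix $\R=(r_{ij})$, and asks for a random vector in $\{0,1\}^m$ with these moments. When $m$ is large, the matrix is far larger than the vector, and even evaluating all its entries can be expensive.

Bahadur (1959) expanded the joint mass function in correlations of all orders. Emrich and Piedmonte (1991) dichotomized a normal vector, which requires a latent correlation for every pair and a matrix factorization. Qaqish (2003) generated the coordinates from linear conditional means. Pairwise restrictions on the input were given by Prentice (1988) and joint restrictions by Chaganty and Joe (2006). Deciding feasibility in general is NP-hard (Pitowsky, 1991), and the general method of Wong and Ben Chaouch (2026) solves a linear program with $2^m$ variables.

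Special structures are much cheaper. Lunn and Davies (1998) obtained linear time for exchangeable, decaying-product and $1$-dependent correlations with equal marginal probabilities. Jiang, Song, Hou and Zhao (2021) allowed unequal probabilities. Their Algorithm 5 treats $K$-dependent matrices in time $O(Km)$, and hence general non-negative matrices in time $O(m^2)$, whenever its intermediate parameters are valid probabilities.

It is tempting to regard the quadratic cost as optimal, since the output distribution determines all $\binom m2$ correlations. However, a randomized generator may read different entries on different runs, so this argument gives no bound on the cost of one run. In this paper we determine that cost in terms of the size of the correlations. We assume that $\kappa\le p_i\le1-\kappa$ and $|r_{ij}|\le a_{|i-j|}$, where $a$ is a known non-increasing sequence. The answer depends on $a$ through the \emph{effective bandwidth} $d$, the positive solution of
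\begin{equation}\label{eq:d}
d=\sum_{k=1}^{m-1}\min\{1,a_k\sqrt d\}.
\end{equation}
For fixed $\kappa$ and $\delta$ and all large $m$, we prove the following.
\begin{enumerate}
\item If $\R$ remains feasible when its correlations are divided by $1-\delta$, an exact generator reads $O(m\max\{d,\log m\})$ entries on average. This generator may use exponential time (Theorem \ref{thm:cost}).
\item If the latent normal matrix of $\R$ has eigenvalues at least $\delta$, an exact generator has expected running time $O(m(1+d)\log^2m)$ in the unit-cost model of Section \ref{sec:restrict} (Theorem \ref{thm:cost}).
\item If $d\ge\log m$, every generator without preprocessing reads $\Omega(md)$ entries on average for some non-negative matrix that satisfies both conditions. This holds even for approximate generators (Theorem \ref{thm:lower}).
\end{enumerate}
For example, a band of width $K$ with entries at most $\varepsilon$ has $d=\min\{K,\varepsilon^2K^2\}$. When $d\ge\log m$, the order $Km$ is therefore the optimal number of reads if $\varepsilon$ is at least of order $K^{-1/2}$, and it is not optimal if $\varepsilon=o(K^{-1/2})$.

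The closest results that we know concern other sampling problems. Zhang and De Sa (2019) implement a step of an exact Gibbs-type chain by evaluating a number of factors that is quadratic in the total local interaction strength. Zhang, Cooper and De Sa (2020) prove a lower bound on the batch size of exact minibatch Metropolis--Hastings methods. In both papers the input is an energy function and the cost is counted per step of a chain. Chewi et al.\ (2023) and Zhou and Suzuki (2026) bound the number of matrix--vector products needed for normal sampling, where a single product involves the whole matrix. We know of no earlier matching bounds on the entries read by a generator with prescribed moments.

Several ingredients of our algorithms are known. Unbiased sampling of matrix entries is due to Achlioptas and McSherry (2007), and the normal update in Section \ref{sec:fast} is the Markov chain of Kahal\'e (2019). Removing a bias by a rare and expensive computation is in the spirit of Nacu and Peres (2005) and Rhee and Glynn (2015). To carry out this computation in polynomial time, we use a matrix pessimistic estimator, as in Wigderson and Xiao (2008), to guide importance sampling.

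\section{Models and algorithms}

Throughout, $\kappa,\delta\in(0,1/2]$ are fixed and $p_i\in[\kappa,1-\kappa]$. The phrase ``for large $m$'' means $m\ge m_0(\kappa,\delta)$, and implied constants depend only on $\kappa$ and $\delta$ unless stated otherwise. Logarithms are natural and $\|\cdot\|$ is the spectral norm.

Put $q_i=1-p_i$ and $\xi_i(x)=(x_i-p_i)/\sqrt{p_iq_i}$ for $x\in\{0,1\}^m$. The letter $J$ ranges over the subsets of $\{1,\dots,m\}$ of size one or two, of which there are at most $m^2$. We write $\xi_J=\prod_{i\in J}\xi_i$, so that $|\xi_J|\le1/\kappa$. For a symmetric matrix $\R$ with unit diagonal, let $\rho_{\{i\}}(\R)=0$ and $\rho_{\{i,j\}}(\R)=r_{ij}$. A binary vector $X$ has marginal probabilities $p_i$ and correlation matrix $\R$ if and only if
\begin{equation}\label{eq:exact}
\E\,\xi_J(X)=\rho_J(\R)\quad\text{for all }J.
\end{equation}
We call $\R$ \emph{feasible} if such a vector exists. The feasible matrices form a convex set containing $\I$.

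\subsection{Restrictions on the input and on the generator}\label{sec:restrict}

An \emph{envelope} is a sequence $1\ge a_1\ge\dots\ge a_{m-1}\ge0$ with $a_1>0$. Let $h(x)=\sum_k\min\{1,a_k\sqrt x\}$. The ratio $h(x)/x$ decreases continuously and strictly from $\infty$ to $0$. Hence \eqref{eq:d} has a unique positive solution, and $h(x)\le x$ if and only if $x\ge d$. Also $d\le\min\{m-1,(\sum_ka_k)^2\}$.

Let $z_i=\Phi^{-1}(p_i)$. Let $\psi_{ij}(\sigma)$ be the correlation of $1\{Z\le z_i\}$ and $1\{Z'\le z_j\}$ when $(Z,Z')$ is standard bivariate normal with correlation $\sigma$. On $(-1,1)$ its derivative is
\begin{equation}\label{eq:plackett}
\psi_{ij}'(\sigma)=\varphi_2(z_i,z_j;\sigma)/\sqrt{p_iq_ip_jq_j}>0,
\end{equation}
where $\varphi_2$ is the bivariate normal density. Denote the inverse function by $\tau_{ij}$. The \emph{latent matrix} $\Sg(\R)$, when it exists, has unit diagonal and entries $\tau_{ij}(r_{ij})$. If it is positive semidefinite, then dichotomizing $N(0,\Sg(\R))$ at the points $z_i$ shows that $\R$ is feasible. This is the method of Emrich and Piedmonte.

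Among the symmetric matrices with unit diagonal and $|r_{ij}|\le a_{|i-j|}$ for $i\ne j$, we consider two classes:
\begin{align*}
\mathcal C_\delta&=\{\R:\ \I+(\R-\I)/(1-\delta)\text{ is feasible}\},\\
\mathcal G_\delta&=\{\R:\ \Sg(\R)\text{ exists and }\Sg(\R)\succeq\delta\I\}.
\end{align*}
Both classes grow as $\delta$ decreases.

A \emph{generator} is a randomized algorithm that is given $m$, $p$, $a$, $\kappa$ and $\delta$, reads entries of $\R$ one at a time, and returns $X\in\{0,1\}^m$. It may choose the entries adaptively, but it has no other information about $\R$. It is \emph{exact} on a class if \eqref{eq:exact} holds for every $\R$ in that class.

Running times refer to the following model. Real arithmetic, rounding, elementary functions, uniform and normal variates, univariate and bivariate normal probabilities, $\Phi^{-1}$ and $\tau_{ij}$ have unit cost. The eigenvalues of a symmetric $m\times m$ matrix cost $O(m^3)$. Our bounds on the number of reads do not depend on these conventions.

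\subsection{Weak correlations}

We need two constructions that work near the identity matrix. With $\varphi$ the standard normal density, let $\nu_i=\varphi(z_i)/\sqrt{p_iq_i}$ and
\[
g=\min_{\kappa\le t\le1-\kappa}\frac{\varphi(\Phi^{-1}(t))^2}{t(1-t)}\in(0,1),\qquad c_0=\frac{g^4}{16}.
\]

\begin{lem}\label{lem:latent}
(a) If $|t|\le g^2/4$, then $\tau_{ij}(t)$ exists, $|\tau_{ij}(t)|\le2|t|/g$, and
\[
|\tau_{ij}(t)-t/(\nu_i\nu_j)|\le4t^2/g^3 .
\]
(b) Let $\bm A$ be symmetric with zero diagonal, $\bm A\succeq-c_0\I$ and $\max_i\sum_jA_{ij}^2\le c_0$. Then $\Sg(\I+\bm A)$ exists and is at least $\I/2$, so $\I+\bm A$ is feasible. Both conditions hold if $\|\bm A\|\le c_0$.
\end{lem}
\begin{proof}
Expand $(1\{Z\le z_i\}-p_i)/\sqrt{p_iq_i}$ in orthonormal Hermite polynomials. Its coefficients $c_{ik}$, $k\ge1$, satisfy $\sum_kc_{ik}^2=1$ and $c_{i1}=-\nu_i$. Mehler's formula gives $\psi_{ij}(\sigma)=\sum_kc_{ik}c_{jk}\sigma^k$, so
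\[
|\psi_{ij}(\sigma)-\nu_i\nu_j\sigma|\le\sigma^2 .
\]
For $\sigma_0=2|t|/g\le g/2$ we obtain $\psi_{ij}(\sigma_0)\ge g\sigma_0-\sigma_0^2\ge|t|$, and likewise $\psi_{ij}(-\sigma_0)\le-|t|$. Thus $\tau_{ij}(t)$ exists and lies in $[-\sigma_0,\sigma_0]$. Substituting it for $\sigma$ in the display proves (a).

In (b), every entry has modulus at most $\sqrt{c_0}=g^2/4$. By (a),
\[
\Sg(\I+\bm A)=\I+\bm D^{-1}\bm A\bm D^{-1}+\bm\Delta,\qquad \bm D=\operatorname{diag}(\nu_i),
\]
where $\bm\Delta$ is symmetric with absolute row sums at most $4c_0/g^3\le1/4$. The middle term is at least $-(c_0/g)\I\succeq-\I/16$. For the last assertion, note that each row of $\bm A$ has Euclidean norm at most $\|\bm A\|$.
\end{proof}

The second construction is Bahadur's expansion. Let $P_0$ be the law of independent $Bern(p_i)$ variables.

\begin{lem}\label{lem:bahadur}
If $|\beta_J|\le\kappa/m^2$ for all $J$, then
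$P_\beta(x)=P_0(x)\{1+\sum_J\beta_J\xi_J(x)\}$
is a mass function under which $\E\,\xi_J=\beta_J$. It can be sampled in expected time $O(m^2)$.
\end{lem}
\begin{proof}
The factor in braces lies in $[0,2]$, and the functions $1$ and $\xi_J$ are orthonormal under $P_0$. Rejection sampling from $P_0$ takes two trials on average.
\end{proof}

\subsection{Random selection of entries}

Given $\Lambda\ge1$ and $\bar d\ge\max\{d,1\}$, define
\[
w_k=\min\{1,\Lambda a_k\sqrt{\bar d}\},\qquad w_{ij}=w_{|i-j|},\qquad \eta=m^{-6}.
\]
A \emph{mask} consists of independent variables $B_{ij}=B_{ji}\sim Bern(w_{ij})$, $i<j$. Reading the entries with $B_{ij}=1$ determines the matrix $\hR$ with unit diagonal and
\begin{equation}\label{eq:rhat}
\hat r_{ij}=\frac{B_{ij}\,r_{ij}}{(1-\eta)w_{ij}},\qquad\text{so that}\qquad(1-\eta)\,\E\,\rho_J(\hR)=\rho_J(\R).
\end{equation}
If $w_{ij}=0$, then $r_{ij}=0$ and we set $\hat r_{ij}=0$. We call a pair \emph{random} if $0<w_{ij}<1$.

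\begin{lem}\label{lem:mask}
We have $\sum_kw_k\le\Lambda\bar d$ and $|\hat r_{ij}|\le2$. Every random pair satisfies $a_{|i-j|}/w_{ij}=1/(\Lambda\sqrt{\bar d})$. For each $i$,
\[
\sum_{j:\ \{i,j\}\text{ random}}a_{|i-j|}^2/w_{ij}\le2/\Lambda .
\]
\end{lem}
\begin{proof}
First, $\sum_kw_k\le\Lambda h(\bar d)\le\Lambda\bar d$. The identity for random pairs is the definition of $w_k$, and it gives $|\hat r_{ij}|\le2$. If $0<w_k<1$, then $a_k\sqrt{\bar d}<1$ and $a_k^2/w_k=a_k\sqrt{\bar d}/(\Lambda\bar d)$. These terms sum to at most $h(\bar d)/(\Lambda\bar d)\le1/\Lambda$. Each lag occurs at most twice in a row.
\end{proof}

We use the following form of the inequality of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). There is a universal constant $C_0\ge1$ with this property. Let $\bm N$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centred, with $|N_{ij}|\le L$ and $\max_i\sum_j\E N_{ij}^2\le v$. Then
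\begin{equation}\label{eq:bvh}
P\big\{\|\bm N\|>C_0(\sqrt v+L\sqrt{\log m})\big\}\le m^{-10}.
\end{equation}

\subsection{Matrices that are feasible with a margin}

The idea is to generate from $\hR$ in place of $\R$. This would be unbiased if $\hR$ were always feasible. The few masks for which it is infeasible cause a small bias, which we cancel in a branch of probability $\eta$ that reads the whole matrix. In this subsection,
\[
\bar d=\max\{d,\log m\},\qquad\Lambda=\{10C_0/(c_0\delta)\}^2 .
\]

\begin{algorithm}[ht]
\caption{Exact generation for $\R\in\mathcal C_\delta$.}\label{alg:reads}
\begin{algorithmic}[1]
\State Generate $S\sim Bern(\eta)$
\If{$S=0$}
\State Generate a mask, read the selected entries and form $\hR$
\State \textbf{if} $\hR$ is feasible: \Return a draw from a law with moments $\rho_J(\hR)$
\State \textbf{otherwise}: \Return a draw from $P_0$
\Else
\State Read all of $\R$
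\State By summing over all masks, compute $\beta_J=\frac{1-\eta}{\eta}\,\E\big[\rho_J(\hR)\,1\{\hR\text{ is infeasible}\}\big]$
\State \Return a draw from $P_\beta$
\EndIf
\end{algorithmic}
\end{algorithm}

Line 4 can be carried out by linear programming over the $2^m$ outcomes. We first check the moments, and then show that the intermediate parameters lie in the required range.

\begin{thm}\label{thm:alg1a}
If $|\beta_J|\le\kappa/m^2$ for all $J$, the output of Algorithm \ref{alg:reads} satisfies \eqref{eq:exact}.
\end{thm}
\begin{proof}
All $\xi_J$ have mean zero under $P_0$. By Lemma \ref{lem:bahadur} and \eqref{eq:rhat},
\[
\E\,\xi_J(X)=(1-\eta)\,\E\big[\rho_J(\hR)1\{\hR\text{ is feasible}\}\big]+\eta\beta_J=(1-\eta)\,\E\rho_J(\hR)=\rho_J(\R).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:alg1b}
For large $m$ and every $\R\in\mathcal C_\delta$, we have $|\beta_J|\le\kappa/m^2$ for all $J$.
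\end{thm}
\begin{proof}
Let $\bm N=\hR-\E\hR$, which vanishes outside the random pairs. By Lemma \ref{lem:mask}, inequality \eqref{eq:bvh} applies with $L=2/(\Lambda\sqrt{\bar d})$ and $v=8/\Lambda$. Since $\bar d\ge\log m$, with probability at least $1-m^{-10}$ we have
\[
\|\bm N\|\le C_0\big(\sqrt{8/\Lambda}+2/\Lambda\big)\le5C_0/\sqrt\Lambda=c_0\delta/2 .
\]
Put $\delta'=(\delta-\eta)/(1-\eta)$, which lies in $[\delta/2,\delta]$ for large $m$. Then
\[
\hR=(1-\delta')\Big(\I+\frac{\R-\I}{1-\delta}\Big)+\delta'\Big(\I+\frac{\bm N}{\delta'}\Big).
\]
The first matrix in large parentheses is feasible by assumption. On the event above, the second is feasible by Lemma \ref{lem:latent}(b), and then so is $\hR$. Consequently $|\beta_J|\le2m^{-10}/\eta=2m^{-4}\le\kappa/m^2$.
\end{proof}

\subsection{Matrices with a positive definite latent matrix}\label{sec:fast}

Algorithm \ref{alg:reads} has two slow steps, the linear program and the sum over masks. For $\R\in\mathcal G_\delta$ we replace the first by a sparse normal chain and the second by a bounded unbiased estimate of the bias. In this subsection,
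\[
\bar d=\max\{d,1\},\quad\theta=\frac{80\log m}{\delta},\quad\Lambda=\frac{256\,\theta}{g^2\delta},\quad u=m^{-9},\quad T=\Big\lceil\frac{58\,m\log m}{\delta}\Big\rceil .
\]

\paragraph{The main branch.}
Let $\hat\sigma_{ij}=\tau_{ij}\big(r_{ij}/\{(1-\eta)w_{ij}\}\big)$, with $\hat\sigma_{ij}=0$ if $w_{ij}=0$. Let $\hS$ have unit diagonal and entries $B_{ij}\hat\sigma_{ij}$. This is the latent matrix of $\hR$. Starting from $Z^{(0)}=0$, perform the updates
\begin{equation}\label{eq:chain}
Z^{(t)}=Z^{(t-1)}+\big(G_t-Z^{(t-1)}_{i_t}\big)\,\hS e_{i_t},\qquad t=1,\dots,T,
\end{equation}
and put $X_i=1\{Z_i^{(T)}\le z_i\}$. Here $e_i$ is the $i$th coordinate vector, $i_t$ is uniform on $\{1,\dots,m\}$, $G_t\sim N(0,1)$, and all draws are independent. The updates make sense even when $\hS$ is not positive definite.

Number the random pairs $1,\dots,n$, and collect the discrete randomness in
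\[
\omega=(\omega_1,\dots,\omega_{n+T})=(B_1,\dots,B_n,i_1,\dots,i_T).
\]
Write $\pi_l$ for the mass function of $\omega_l$. The error of the main branch given $\omega$ is
\[
f_J(\omega)=\rho_J(\hR)-\E[\xi_J(X)\mid\omega].
\]
Given $\omega$, the vector $Z^{(T)}$ is centred normal, possibly degenerate, and its covariance matrix follows recursively from \eqref{eq:chain}. Thus $f(\omega)$ can be computed from univariate and bivariate normal probabilities.

\paragraph{A bound that guides the correction.}
For the $l$th random pair $\{i,j\}$, set
\[
\bm N_l=(B_{ij}-w_{ij})\,\hat\sigma_{ij}\,(e_ie_j^\top+e_je_i^\top),\qquad\bm W_l=\E\bm N_l^2 .
\]
For $0\le l\le n$ and $0\le t\le T$, define
\begin{align*}
U_l&=e^{-\theta\delta/4}\,\tr\exp\Big(-\theta\sum_{s\le l}\bm N_s+\theta^2\sum_{s>l}\bm W_s\Big),\\
\bm M_t&=(\I-\hS e_{i_t}e_{i_t}^\top)\cdots(\I-\hS e_{i_1}e_{i_1}^\top),\qquad\bm M_0=\I .
\end{align*}
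Call the mask \emph{good} if $\hS\succeq(\delta/2)\I$, and in that case put $V_t=\tr(\bm M_t^\top\hS^{-1}\bm M_t\hS)$. Finally, let
\begin{align*}
\Psi_l&=\frac4\kappa(2u+U_l),&&0\le l\le n,\\
\Psi_{n+t}&=\frac4\kappa\times
\begin{cases}
u+mu^{-2}\big(1-\frac{\delta}{2m}\big)^{T-t}V_t&\text{if the mask is good},\\
1&\text{otherwise},
\end{cases}
&&1\le t\le T.
\end{align*}
Each $\Psi_l$ is a positive function of $\omega_1,\dots,\omega_l$.

\begin{algorithm}[ht]
\caption{Exact generation for $\R\in\mathcal G_\delta$.}\label{alg:fast}
\begin{algorithmic}[1]
\State Generate $S\sim Bern(\eta)$
\If{$S=0$}
\State Generate a mask, read the selected entries and form $\hS$
\State Run \eqref{eq:chain} and \Return $X_i=1\{Z^{(T)}_i\le z_i\}$, $i=1,\dots,m$
\Else
\State Read all of $\R$
\For{$l=1,\dots,n+T$}
\State Set $\omega_l=y$ with probability $\pi_l(y)\,\Psi_l(\omega_1,\dots,\omega_{l-1},y)/\Psi_{l-1}(\omega_1,\dots,\omega_{l-1})$
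\State With the remaining probability, \Return a draw from $P_0$
\EndFor
\State $\beta_J=\frac{1-\eta}{\eta}\,\Psi_0\,f_J(\omega)/\Psi_{n+T}(\omega)$ for all $J$
\State \Return a draw from $P_\beta$
\EndIf
\end{algorithmic}
\end{algorithm}

In the next two theorems, expectations involving $\omega$ refer to its original law $\pi=\prod_l\pi_l$.

\begin{thm}\label{thm:alg2a}
Suppose that $m\ge12/\kappa^2$, that all $\hat\sigma_{ij}$ exist, and that
\begin{equation}\label{eq:cond}
\Psi_0\le\frac{12u}{\kappa},\qquad\E[\Psi_l\mid\omega_1,\dots,\omega_{l-1}]\le\Psi_{l-1},\qquad\max_J|f_J|\le\Psi_{n+T}
\end{equation}
for all $l$ and $\omega$. Then Algorithm \ref{alg:fast} is well defined and its output satisfies \eqref{eq:exact}.
\end{thm}
\begin{proof}
By the second condition, the probabilities in line 8 sum to at most one. By the other two, $|\beta_J|\le12u/(\kappa\eta)=12/(\kappa m^3)\le\kappa/m^2$, so Lemma \ref{lem:bahadur} applies.

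The ratios in line 8 telescope, so the loop finishes with a given $\omega$ with probability $\pi(\omega)\Psi_{n+T}(\omega)/\Psi_0$. An early return contributes zero to each moment. Therefore
\[
\E[\xi_J(X)\mid S=1]=\frac{1-\eta}{\eta}\sum_\omega\pi(\omega)f_J(\omega).
\]
By the definition of $f$, we also have $\E[\xi_J(X)\mid S=0]=\E\rho_J(\hR)-\sum_\omega\pi(\omega)f_J(\omega)$. Weighting the two branches by $\eta$ and $1-\eta$ gives $(1-\eta)\E\rho_J(\hR)$, which is $\rho_J(\R)$ by \eqref{eq:rhat}.
\end{proof}

\begin{thm}\label{thm:alg2b}
For large $m$ and every $\R\in\mathcal G_\delta$, the conditions of Theorem \ref{thm:alg2a} hold.
\end{thm}
\begin{proof}
Write $\Sg=\Sg(\R)=(\sigma_{ij})$.

\emph{Step 1: the mean of $\hS$.} For a random pair, the argument of $\tau_{ij}$ in $\hat\sigma_{ij}$ has modulus at most $2a_{|i-j|}/w_{ij}\le2/\Lambda\le g^2/4$. Lemma \ref{lem:latent}(a) shows that $\hat\sigma_{ij}$ exists and that $|\hat\sigma_{ij}|\le4a_{|i-j|}/(gw_{ij})$. Each $\bm W_l$ is diagonal, with entry $w_{ij}(1-w_{ij})\hat\sigma_{ij}^2$ at positions $i$ and $j$ and zeros elsewhere. Lemma \ref{lem:mask} therefore gives
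\begin{equation}\label{eq:var}
\theta\|\bm N_l\|\le\frac{4\theta}{g\Lambda}\le1,\qquad\sum_l\bm W_l\preceq\frac{32}{g^2\Lambda}\,\I=\frac{\delta}{8\theta}\,\I .
\end{equation}
Applying Lemma \ref{lem:latent}(a) to both $\hat\sigma_{ij}$ and $\sigma_{ij}$, we get
\[
|w_{ij}\hat\sigma_{ij}-\sigma_{ij}|\le\frac{20\,a_{|i-j|}^2}{g^3w_{ij}}+\frac{2\eta}{g}.
\]
The sum of these bounds over the random pairs of a row is at most $40/(g^3\Lambda)+2m\eta/g$.

Next consider a pair with $w_{ij}=1$. Since $\Sg\succeq\delta\I$, we have $|\sigma_{ij}|\le1-\delta$. By \eqref{eq:plackett} and compactness, $\psi_{ij}'$ is bounded below on $[-1+\delta/2,1-\delta/2]$ by a positive constant depending only on $\kappa$ and $\delta$. As $r_{ij}/(1-\eta)$ is within $2\eta$ of $r_{ij}$, for large $m$ the value $\hat\sigma_{ij}$ exists and $|\hat\sigma_{ij}-\sigma_{ij}|=O(\eta)$. If $w_{ij}=0$, both values are zero.

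The absolute row sums of $\E\hS-\Sg$ are thus $O(1/\log m)$. For large $m$,
\begin{equation}\label{eq:mean}
\E\hS\succeq(3\delta/4)\I .
\end{equation}

\emph{Step 2: the mask.} The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and \eqref{eq:var} give
\[
\E\exp(-\theta\bm N_l)\preceq\I+\theta^2\bm W_l\preceq\exp(\theta^2\bm W_l).
\]
For a fixed symmetric $\bm H$ and a random symmetric $\bm Y$, Lieb's theorem implies
\[
\E\tr\exp(\bm H+\bm Y)\le\tr\exp(\bm H+\log\E e^{\bm Y})
\]
(Tropp, 2012, Corollary 3.3). The matrix logarithm and the trace exponential are monotone, so $\E[U_l\mid\omega_1,\dots,\omega_{l-1}]\le U_{l-1}$. By \eqref{eq:var}, $U_0\le me^{-\theta\delta/8}=u$. This proves the first condition in \eqref{eq:cond}, and the second for $l\le n$.

If the mask is not good, then by \eqref{eq:mean} the matrix $\sum_l\bm N_l=\hS-\E\hS$ has an eigenvalue below $-\delta/4$. Hence $U_n\ge1$ and $\Psi_n\ge4/\kappa=\Psi_{n+1}=\dots=\Psi_{n+T}$. Since $|f_J|\le2+1/\kappa\le4/\kappa$, the remaining conditions hold for such masks. From now on, fix a good mask.

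\emph{Step 3: contraction of the chain.} For $y\in\mathbb R^m$ and $y'=y-y_i\hS e_i$, the unit diagonal of $\hS$ gives
\[
y'^\top\hS^{-1}y'=y^\top\hS^{-1}y-y_i^2 .
\]
The average of $y_i^2$ over $i$ is $|y|^2/m\ge\frac{\delta}{2m}\,y^\top\hS^{-1}y$. Now $V_t$ is the sum of $y^\top\hS^{-1}y$ over the columns $y$ of $\bm M_t\hS^{1/2}$. Consequently
\[
\E[V_t\mid\omega_1,\dots,\omega_{n+t-1}]\le\Big(1-\frac{\delta}{2m}\Big)V_{t-1},\qquad V_0=m .
\]
This is the second condition in \eqref{eq:cond} for $l\ge n+2$. For $l=n+1$, the choice of $T$ gives $m^2u^{-2}(1-\frac{\delta}{2m})^T\le m^{20-29}=u$. The conditional mean of $\Psi_{n+1}$ is therefore at most $8u/\kappa\le\Psi_n$.

\emph{Step 4: the error given $\omega$.} Run a second copy $\tilde Z^{(t)}$ of \eqref{eq:chain} with the same $i_t$ and $G_t$, started from an independent $\tilde Z^{(0)}\sim N(0,\hS)$. If $Z\sim N(0,\hS)$, then $Z-Z_i\hS e_i$ is independent of $Z_i\sim N(0,1)$, so each update preserves this law. Hence, given $\omega$, the vector $\tilde X$ obtained by dichotomizing $\tilde Z^{(T)}$ has moments $\rho_J(\hR)$.

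We have $\tilde Z^{(T)}-Z^{(T)}=\bm M_T\tilde Z^{(0)}$. Since $\|\hS\|\le\tr\hS=m$, the mean squared norm of this difference given $\omega$ is
$\tr(\bm M_T\hS\bm M_T^\top)\le mV_T$. Thus
\[
P(X_i\ne\tilde X_i\mid\omega)\le P(|\tilde Z_i^{(T)}-z_i|\le u\mid\omega)+P(|\tilde Z_i^{(T)}-Z_i^{(T)}|>u\mid\omega)\le u+\frac{mV_T}{u^2}.
\]
Each $\xi_J$ involves at most two coordinates and is bounded by $1/\kappa$. Therefore $|f_J|\le(4/\kappa)(u+mV_T/u^2)=\Psi_{n+T}$, which is the third condition.
\end{proof}

\section{Performance}

We first bound the cost of the two algorithms. We then prove a lower bound for all generators and evaluate the bounds for common envelopes.

\subsection{Computational efficiency}

\begin{thm}\label{thm:cost}
For large $m$, every $p\in[\kappa,1-\kappa]^m$ and every envelope, the following hold.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:reads} is exact on $\mathcal C_\delta$ and reads $O(m\max\{d,\log m\})$ entries in expectation.
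\item[(b)] Algorithm \ref{alg:fast} is exact on $\mathcal G_\delta$ and has expected running time $O(m(1+d)\log^2m)$ in the model of Section \ref{sec:restrict}.
\end{enumerate}
\end{thm}
\begin{proof}
Exactness follows from Theorems \ref{thm:alg1a}--\ref{thm:alg2b}. By Lemma \ref{lem:mask}, either algorithm reads at most $\Lambda m\bar d+\eta m^2$ entries in expectation. This proves (a).

For (b), the function $h$ is piecewise linear in $\sqrt x$ with sorted breakpoints, so $d$ can be found in time $O(m)$. Generate the mask one diagonal at a time, using geometric gaps between selected entries, and store the columns of $\hS$ as lists. This takes expected time $O(m\Lambda\bar d)$. An update in \eqref{eq:chain} touches only the nonzero entries of one column, and its expected cost is $O(\Lambda\bar d)$. The main branch therefore costs $O(T\Lambda\bar d)=O(m\bar d\log^2m)$.

The correction branch evaluates $\Psi$ at most $1+2n+mT=O(m^2\log m)$ times. Each evaluation costs $O(m^3)$ when the partial sums and $\bm M_t$ are stored. Computing $f(\omega)$ costs $O(Tm^3)$, and the final draw costs $O(m^2)$ in expectation. The total is $O(m^6)$, and this branch has probability $m^{-6}$.
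\end{proof}

\subsection{A lower bound for all generators}

The hard inputs have entries that are switched on or off by independent signs. A correct output must be correlated with these signs, but it can be correlated only with those that were read. Since the output has just $m$ bits, each read can contribute only a little on average.

\begin{thm}\label{thm:lower}
There is $c=c(\kappa)>0$ such that the following holds for large $m$. Let $p\in[\kappa,1-\kappa]^m$, and let the envelope satisfy $d\ge\log m$. Then there is a family $\mathcal H\subset\mathcal C_{1/2}\cap\mathcal G_{1/2}$ of matrices with non-negative entries that has this property. If a generator halts almost surely and satisfies
\begin{equation}\label{eq:approx}
\sum_{i<j}\big|\E\,\xi_i(X)\xi_j(X)-r_{ij}\big|\le\frac14\sum_{i<j}r_{ij}
\end{equation}
for every $\R\in\mathcal H$, then for some $\R\in\mathcal H$ it reads at least $cmd$ entries in expectation.
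\end{thm}
\begin{proof}
\emph{Step 1: a positive semidefinite profile under the envelope.} Let $b_k=\min\{a_k,d^{-1/2}\}$ for $1\le k<m$, and $b_m=0$. By \eqref{eq:d}, $\sum_kb_k=\sqrt d$. For $0\le k<m$, define
\[
\bar b_k=\sum_{K=1}^{m-1}(b_K-b_{K+1})\Big(1-\frac{k}{K+1}\Big)_+ .
\]
This sequence is non-increasing, $\bar b_0=b_1\le1$, and $0\le\bar b_k\le b_k$ for $k\ge1$. Moreover,
\[
\sum_{k\ge1}\bar b_k=\sum_K(b_K-b_{K+1})\frac K2=\frac{\sqrt d}{2}.
\]
It follows that
\begin{equation}\label{eq:profile}
\sum_{j\ne i}\bar b_{|i-j|}^2\le1\ \text{ for each }i,\qquad\sum_{i<j}\bar b_{j-i}=\sum_{k\ge1}(m-k)\bar b_k\ge\frac{m\sqrt d}{4}.
\end{equation}
The first bound uses $\bar b_k\le d^{-1/2}$, and the second is Chebyshev's sum inequality.

The number $(K+1-|i-j|)_+$ is the size of the intersection of $\{i,\dots,i+K\}$ and $\{j,\dots,j+K\}$. Hence $\bm\Gamma=(\bar b_{|i-j|})$ is a non-negative combination of Gram matrices, and $\bm\Gamma\succeq0$.

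\emph{Step 2: the family.} Let $s_{ij}=s_{ji}$, $i<j$, be independent uniform signs. Put
\[
\gamma=\frac{c_0}{4(1+2C_0)},\qquad r_{ij}(s)=\gamma\,\bar b_{|i-j|}(1+s_{ij})\in[0,a_{|i-j|}].
\]
Then $\bm A=\R(s)-\I=\gamma(\bm\Gamma-\bar b_0\I)+\gamma\bm N$, where $\bm N$ has zero diagonal and entries $s_{ij}\bar b_{|i-j|}$. Apply \eqref{eq:bvh} with $v=1$ and $L=d^{-1/2}\le(\log m)^{-1/2}$. It shows that the event $\mathcal E=\{\|\bm N\|\le2C_0\}$ has probability at least $1-m^{-10}$.

On $\mathcal E$ we have $2\bm A\succeq-2\gamma(1+2C_0)\I\succeq-c_0\I$. By \eqref{eq:profile}, each row of $2\bm A$ has squared norm at most $16\gamma^2\le c_0$. Lemma \ref{lem:latent}(b), applied to $2\bm A$ and to $\bm A$, gives $\R(s)\in\mathcal C_{1/2}\cap\mathcal G_{1/2}$. Let $\mathcal H=\{\R(s):s\in\mathcal E\}$.

Run the generator on $\R(s)$ for random $s$. We may assume that it reads no entry twice, and that reading entry $(i,j)$ reveals $s_{ij}$. If it fails to halt, which may happen outside $\mathcal E$, define $X=0$. Let $Q$ be the set of pairs that it ever reads, and consider
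\[
H=\sum_{i<j}s_{ij}\,\xi_i(X)\xi_j(X).
\]

\emph{Step 3: accuracy forces $\E H$ to be large.} Let $Y(s)=\sum_{i<j}(s_{ij}-\frac14)r_{ij}(s)$. On $\mathcal E$, condition \eqref{eq:approx} gives $\E[H\mid s]\ge Y(s)$. For every $s$ we have $\E[H\mid s]\ge Y(s)-2m^2/\kappa$. Also $\E Y=\frac34\gamma\sum_{i<j}\bar b_{j-i}$. By \eqref{eq:profile}, for large $m$,
\begin{equation}\label{eq:large}
\E H\ge\frac{3\gamma m\sqrt d}{16}-\frac{2}{\kappa m^8}\ge\frac{\gamma m\sqrt d}{8}.
\end{equation}

\emph{Step 4: few reads force $\E H$ to be small.} Condition on the internal randomness of the generator and on the list of pairs and signs that it has read. These determine $Q$ and $X$, and the unread signs remain independent and uniform. Hence $\E H=\E H_Q(X)$, where
\[
H_Q(x)=\sum_{\{i,j\}\in Q}s_{ij}\,\xi_i(x)\xi_j(x).
\]
Fix $x\in\{0,1\}^m$ and $\lambda>0$. Each read adds to this sum a fresh uniform sign multiplied by a number of modulus at most $1/\kappa$. Since $\cosh y\le e^{y^2/2}$, the quantity $\exp\{\lambda H_Q(x)-\lambda^2|Q|/(2\kappa^2)\}$, evaluated after each read, is a supermartingale. It starts at one and stops after at most $\binom m2$ reads, so its final mean is at most one.

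Summing over the $2^m$ values of $x$ and applying Jensen's inequality gives
\[
\lambda\,\E H-\frac{\lambda^2}{2\kappa^2}\,\E|Q|\le\log\E\exp\Big\{\lambda H_Q(X)-\frac{\lambda^2|Q|}{2\kappa^2}\Big\}\le m\log2 .
\]
Optimizing over $\lambda$, we obtain
\begin{equation}\label{eq:small}
\E H\le\kappa^{-1}\sqrt{2m\log2\cdot\E|Q|}.
\end{equation}

Together, \eqref{eq:large} and \eqref{eq:small} give $\E|Q|\ge\kappa^2\gamma^2md/(128\log2)$. Signs outside $\mathcal E$ contribute at most $m^{-8}$ to $\E|Q|$. The theorem follows with $c=\kappa^2\gamma^2/100$.
\end{proof}

Exact generators satisfy \eqref{eq:approx}. For $d\ge\log m$, Theorems \ref{thm:cost} and \ref{thm:lower} thus show that the optimal worst-case expected number of reads on $\mathcal C_\delta$ is $\Theta(md)$. They also show that the time of Algorithm \ref{alg:fast} is optimal on $\mathcal G_\delta$ up to a factor $O(\log^2m)$. For $d<\log m$, its time is $O(m\log^3m)$, while writing the output already takes time $m$.

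\subsection{Common envelopes}

Table \ref{tab:env} evaluates the bounds. If $a_k=\varepsilon$ for $k\le K$ and $a_k=0$ otherwise, equation \eqref{eq:d} reads $d=K\min\{1,\varepsilon\sqrt d\}$, which gives the first two rows.

For $a_k=k^{-\alpha}$, the upper bounds on $d$ follow from $d\le\min\{m-1,(\sum_ka_k)^2\}$. For the lower bounds it suffices to find $x$ with $h(x)\ge x$. If $\alpha\le1/2$, then $h(m-1)=m-1$. If $1/2<\alpha<1$, take $x=m^{2-2\alpha}/9$ and keep the terms with $k\ge m/2$. If $\alpha=1$, take $x=(\log m)^2/4$ and keep the terms with $k>\sqrt x$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Envelope&Order of $d$&Optimal reads on $\mathcal C_\delta$\\
\midrule
$a_k=\varepsilon\,1\{k\le K\}$&$\min\{K,\varepsilon^2K^2\}$&$\Theta(m\min\{K,\varepsilon^2K^2\})$ if $d\ge\log m$\\
$a_k=\varepsilon$&$\min\{m,\varepsilon^2m^2\}$&$\Theta(\min\{m^2,\varepsilon^2m^3\})$ if $d\ge\log m$\\
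$a_k=k^{-\alpha}$, $0\le\alpha\le1/2$&$m$&$\Theta(m^2)$\\
$a_k=k^{-\alpha}$, $1/2<\alpha<1$&$m^{2-2\alpha}$&$\Theta(m^{3-2\alpha})$\\
$a_k=k^{-1}$&$\log^2m$&$\Theta(m\log^2m)$\\
$a_k=k^{-\alpha}$, $\alpha>1$&$1$&$O(m\log m)$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected number of entries read for one exact draw, as $m\to\infty$ with $\kappa$, $\delta$ and $\alpha$ fixed. Constants may depend on all three.}\label{tab:env}
\end{table}

\section{Discussion and conclusions}

We have shown that, for marginal probabilities bounded away from $0$ and $1$ and matrices with a fixed feasibility margin, the number of correlations needed for one draw is $\Theta(md)$ whenever $d\ge\log m$. In particular, no generator can lower the quadratic order of the general method of Jiang et al.\ (2021) on this class once correlations of order $m^{-1/2}$ are allowed. If instead all correlations are known to be $o(m^{-1/2})$, a vanishing fraction of the matrix suffices, with no error in any mean or correlation.

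The inputs we treat can also have larger total correlation than those accepted by their Algorithm 5. Its validity conditions read
\[
p_i\prod_{j\ne i}\Big(1+r_{ij}\sqrt{q_iq_j/(p_ip_j)}\Big)\le1,\qquad i=1,\dots,m,
\]
and they force $\sum_{j\ne i}r_{ij}\le\kappa^{-2}$. By \eqref{eq:profile}, the class $\mathcal G_{1/2}$ contains non-negative matrices whose average off-diagonal row sum is at least of order $\sqrt d$ when $d\ge\log m$. Our algorithms accept negative correlations as well.

The results have several limitations. Exactness refers to the means and correlations, and the output of Algorithm \ref{alg:fast} need not have the dichotomized normal law. The constants are large and we report no timings, so the improvement is asymptotic. Both algorithms take membership of $\R$ in the stated class as given, since checking even the envelope would require reading every entry.

The lower bound concerns a draw made without preprocessing, and some such restriction is necessary. By Carath\'eodory's theorem, every feasible matrix is realized by a law with $O(m^2)$ atoms. Once this law has been computed and stored, each draw costs $O(m)$. We leave open the optimal total cost of many independent draws, the exact order of the number of reads for $d<\log m$, and whether the factor $\log^2m$ in the running time can be removed.

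\end{document}
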